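\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\CC}{\mathbf{CC}}
\newcommand{\STC}{\mathbf{STC}}

\title{A Sharp Threshold Between Edge Labeling and\\ Parameterized Graph Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LambdaCC is a graph clustering objective whose scale is set by a resolution parameter $\lambda\in(0,1)$. Bengali and Veldt relaxed it to an edge labeling problem, LambdaSTC, in which every path of two strong edges must be closed. We ask for which $k$ closing all strong paths of at most $k$ edges makes this relaxation exact on every graph. We prove that the threshold is $\pi/\sqrt\lambda+O(1)$. Up to an additive constant, this is the largest possible diameter of an optimal cluster. Below the threshold, the worst-case ratio between the two optima is $\Theta(1+1/(\lambda k^2))$. In particular, the known factor $1+1/\lambda$ for rounding LambdaSTC is optimal up to a constant. We also give a polynomial-time algorithm that turns any labeling into a clustering of no greater cost when $k\ge 3\pi/\sqrt\lambda+21$, and we show that the threshold for cluster deletion is exactly three.
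\end{abstract}

\section{Introduction}

A clustering of a graph should keep most edges inside clusters without placing too many non-adjacent nodes together. The right balance between these aims depends on the application, so many clustering objectives leave it to a resolution parameter. The LambdaCC objective of Veldt, Gleich, and Wirth~\cite{VGW} charges $1-\lambda$ for each edge between clusters and $\lambda$ for each non-edge within a cluster. It becomes cluster editing at $\lambda=1/2$ and cluster deletion as $\lambda\to1$. Small values of $\lambda$ give large, sparse clusters and connect the objective to sparsest cut and modularity.

Lying in the same cluster is a transitive relation, and this constrains paths of every length. Strong triadic closure~\cite{Gran,ST} is a local version of transitivity: two strong ties with a common endpoint should be closed by a third tie, which may be weak. Bengali and Veldt~\cite{BV} used this principle to define LambdaSTC, an edge labeling problem whose optimum is a lower bound for LambdaCC. They proved that the two optima are within a factor $2$ for $\lambda\ge1/2$, and within a factor $1+1/\lambda$ for $\lambda<1/2$. At $\lambda=1/2$, later work placed the worst-case ratio between $10/9$ and $3/2$~\cite{CX,AT}.

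These results fix the path length at two and measure the loss. We ask the opposite question. \emph{At resolution $\lambda$, how long must the closed paths be before nothing is lost?} It is not obvious that any length independent of the graph will do. A labeling may keep a huge connected set of strong edges while paying only for non-edges between nearby nodes. Rounding it means cutting this set into pieces, and every cut edge must be paid for in full by savings elsewhere.

\paragraph{The present work: the depth at which labeling becomes clustering.}
Call a labeling \emph{$k$-closed} if it closes every strong path of at most $k$ edges, and call $k$ its depth. Let $\kappa(\lambda)$ be the least $k\ge2$ for which the cheapest $k$-closed labeling costs as much as the cheapest clustering on every graph. Our main result (Theorems~\ref{thm:chain} and~\ref{thm:sharp}) is that, for an absolute constant $c$ and every $\lambda\in(0,1)$,
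\[
\frac{\pi}{\sqrt\lambda}-4\;<\;\kappa(\lambda)\;\le\;\Big\lceil\frac{\pi}{\sqrt\lambda}+c\Big\rceil .
\]
From the upper bound on, \emph{every} optimal labeling is the labeling of a clustering. The lower bound comes from a single optimal cluster whose diameter exceeds $k$. Thus no graph, however its clusters interact, requires more than a constant amount of further depth.

We also determine the loss at every smaller depth: the worst-case ratio between the two optima is $\Theta(1+1/(\lambda k^2))$ (Corollary~\ref{cor:ratio}). At $k=2$, our examples show that the factor $1+1/\lambda$ of~\cite{BV} can be improved by at most a constant factor, even with the stronger intermediate linear program of that paper.

Our value of $c$ is very large, and the proof of the sharp bound does not give an efficient algorithm. At the explicit depth $3\pi/\sqrt\lambda+21$, we give a deterministic polynomial-time algorithm that rounds any labeling to a clustering without loss (Theorem~\ref{thm:alg}). Finally, for cluster deletion we show that depth three is necessary and sufficient (Theorem~\ref{thm:cd}).

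\section{Preliminaries and Related Work}

Graphs are finite and simple. For a node set $A\subseteq V$ we write $\bar A=V\setminus A$, and $e(A,B)$ is the number of edges between disjoint sets $A$ and $B$. All constants hidden in asymptotic notation are absolute.

\subsection{The LambdaCC Objective}

A clustering of $G=(V,E)$ is a partition of $V$. Its cost is $1-\lambda$ times the number of edges between clusters, plus $\lambda$ times the number of non-edges within clusters. Let $\CC_\lambda(G)$ be the minimum cost. Splitting a cluster into $A$ and $B$ changes the cost by $e(A,B)-\lambda|A||B|$.

Call a node set $K$ \emph{$\mu$-cohesive} if
\begin{equation}\label{eq:cohesive}
e(A,K\setminus A)\ \ge\ \mu\,|A|\,|K\setminus A|
\end{equation}
for all $A\subseteq K$. Every cluster of an optimal clustering is $\lambda$-cohesive. This property is standard, and Traag et al.~\cite{Leiden} call it uniform density.

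\subsection{Correlation Clustering and Path Constraints}

LambdaCC is a weighted case of correlation clustering~\cite{BBC}, with edges as positive pairs and non-edges as negative pairs. An optimal clustering corresponds to a cheapest set of pairs meeting all cycles that have exactly one negative pair~\cite{Davis,CGW}. The fractional version of this covering problem has the same value as the canonical linear program (LP) with all triangle inequalities~\cite{CGW}. For LambdaCC with small $\lambda$, its integrality gap can be $\Omega(\log |V|)$~\cite{GVW}. For $\lambda\le1/2$, the rounding of Jafarov et al.~\cite{JKMM} bounds the gap by $3+2\ln\frac{1-\lambda}{\lambda}$.

The closest precedent for our question is due to Cao, Huang, and Su~\cite{CHS}. For the unweighted case $\lambda=1/2$, they truncated the covering LP to paths of bounded length, rounded the two-hop version within a factor $2.4$, and asked how the longer truncations compare with the full LP. We study the integer problem, its exactness, and the dependence on $\lambda$. Another line of work removes redundant triangle inequalities from the integer program~\cite{MS}. The resulting programs are exact, but they are not covering problems.

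\subsection{Strong Triadic Closure Labelings}

A \emph{labeling} consists of a set $E_{\rm weak}$ of \emph{weak} edges and a set $E_{\rm miss}$ of non-edges called \emph{missing}. The other edges are \emph{strong}. The cost of the labeling is
\[
(1-\lambda)|E_{\rm weak}|+\lambda|E_{\rm miss}|.
\]
LambdaSTC~\cite{BV} minimizes this cost under the condition that a non-edge is missing whenever its endpoints have a common strong neighbor. It extends two problems of Sintos and Tsaparas~\cite{ST}, which Veldt~\cite{Veldt} showed to be within a factor $2$ of cluster deletion and cluster editing. The first relaxation is not exact~\cite{GK}. For the second, Adriaens and Tatti~\cite{AT} improved the factor to $3/2$ and asked whether it is exact. Cao and Xu~\cite{CX} answered with a graph of ratio $10/9$.

We use the following consequence of the two bounds quoted in the introduction. It is needed only for small $k$ in Corollary~\ref{cor:ratio}.

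\begin{theorem}[Bengali and Veldt~\cite{BV}]\label{thm:BV}
For every graph $G$ and every $\lambda\in(0,1)$, the value $\CC_\lambda(G)$ is at most $1+1/\lambda$ times the LambdaSTC optimum.
\end{theorem}

\section{LambdaSTC Labeling at Depth $k$}

\paragraph{Problem definition.}
Given a labeling, let $H=(V,E\setminus E_{\rm weak})$ be its \emph{strong graph}. For an integer $k\ge2$, the labeling is \emph{$k$-closed} if every non-edge of $G$ whose endpoints are within distance $k$ in $H$ is missing. Let $\STC^k_\lambda(G)$ be the minimum cost of a $k$-closed labeling. This is the value of the covering program
\begin{equation}\label{eq:ilp}
\begin{aligned}
\min\quad &\textstyle(1-\lambda)\sum_{uv\in E}z_{uv}+\lambda\sum_{uv\notin E}z_{uv}\\
\text{s.t.}\quad &\textstyle z_{uv}+\sum_{f\in P}z_f\ge1 &&\text{for each $uv\notin E$ and each $u$--$v$ path $P$ with $|P|\le k$},\\
&z_{uv}\in\{0,1\} &&\text{for each pair $uv$}.
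\end{aligned}
\end{equation}
The case $k=2$ is LambdaSTC. A clustering \emph{induces} a labeling of the same cost, in which the edges between clusters are weak and the non-edges within clusters are missing. This labeling is $k$-closed for every $k$. Hence
\[
\STC^2_\lambda(G)\le\STC^3_\lambda(G)\le\dots\le\CC_\lambda(G).
\]

\paragraph{A lower bound on the depth.}
The relaxation cannot be exact if an optimal cluster has diameter greater than $k$. We obtain a long optimal cluster from a chain of cliques whose sizes follow a sine curve.

\begin{theorem}\label{thm:chain}
If $2\le k\le\pi/\sqrt\lambda-4$, then there is a $\lambda$-cohesive graph $G$ of diameter $k+1$, and $\STC^k_\lambda(G)<\CC_\lambda(G)$.
\end{theorem}

\begin{proof}
Let $\phi=\pi/(k+3)$. Then
\[
2\sin(\phi/2)\ge\phi(1-\phi^2/24)>\frac{\pi}{k+4}\ge\sqrt\lambda .
\]
For $1\le i\le k+1$, the formula for a sum of sines gives
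\[
\sum_{j=1}^{i}\sin j\phi=\frac{\sin\frac{i\phi}2\,\sin\frac{(i+1)\phi}2}{\sin\frac\phi2},
\qquad
\sum_{j=i+1}^{k+2}\sin j\phi=\frac{\cos\frac{i\phi}2\,\cos\frac{(i+1)\phi}2}{\sin\frac\phi2}.
\]
The product of these sums is $\sin(i\phi)\sin((i+1)\phi)/(4\sin^2\frac\phi2)$. For large $s$, the integers $n_j=\lceil s\sin j\phi\rceil$, $1\le j\le k+2$, therefore satisfy
\begin{equation}\label{eq:prefix}
n_in_{i+1}\ \ge\ \lambda\Big(\sum_{j\le i}n_j\Big)\Big(\sum_{j>i}n_j\Big)\qquad(1\le i\le k+1).
\end{equation}
Let $G$ consist of cliques $V_1,\dots,V_{k+2}$ of these sizes, with all edges between consecutive cliques. Its diameter is $k+1$.

We show that $f(A)=e(A,\bar A)-\lambda|A||\bar A|$ is nonnegative. It is a quadratic polynomial in the numbers $x_j=|A\cap V_j|$, and the coefficient of each $x_j^2$ is $\lambda-1<0$. So $f$ is concave in each variable and attains its minimum at a union of cliques $V_j$. For such a set $A$, let $I$ be the set of indices $i$ for which $A$ separates $V_i$ from $V_{i+1}$. Then $e(A,\bar A)=\sum_{i\in I}n_in_{i+1}$. Every pair separated by $A$ is separated by $V_1\cup\dots\cup V_i$ for some $i\in I$. Summing~\eqref{eq:prefix} over $I$ gives $f(A)\ge0$.

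Any clustering costs $\frac12\sum_K f(K)\ge0$ more than the single cluster $V$, where $K$ ranges over its clusters. So the single cluster is optimal. Its labeling remains $k$-closed, and becomes cheaper, when the missing labels between $V_1$ and $V_{k+2}$ are removed.
\end{proof}

\paragraph{A lower bound on the loss.}
Well below this depth, a different family of graphs gives a large ratio.

\begin{theorem}\label{thm:gap}
For every $\lambda\in(0,1)$ and $k\ge2$, there is a triangle-free graph $G$ with
\[
\CC_\lambda(G)\ \ge\ \frac{2(1-\lambda)}{9\lambda k^2}\,\STC^k_\lambda(G)\ >\ 0 .
\]
\end{theorem}

\begin{proof}
There are $3$-regular graphs of arbitrarily large girth~\cite{ES}. Take one with $q$ nodes and girth greater than $1+3/\lambda$, and form $G$ by replacing each edge with a path of $k$ edges. Then $|V|\le3kq/2$ and $|E|-|V|=q/2$. Each node has at most $3k$ other nodes within distance $k$. Keeping every edge strong shows that $\STC^k_\lambda(G)\le9\lambda k^2q/4$. This optimum is positive because $G$ has an induced path of two edges.

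An optimal cluster $K$ is $\lambda$-cohesive. Applying~\eqref{eq:cohesive} to a single node gives $|K|\le1+3/\lambda$, so $K$ induces a forest. An optimal clustering therefore cuts at least $|E|-|V|$ edges and costs at least $(1-\lambda)q/2$.
\end{proof}

Taking $k=2$, the LambdaSTC LP has integrality gap at least $(1-\lambda)/(18\lambda)$ as a relaxation of LambdaCC. The intermediate LP of~\cite{BV} adds constraints only for triangles of $G$, so the same bound applies to it. As $\lambda\to0$, both gaps are thus of order at least $1/\lambda$, while that of the canonical LP is $O(\log(1/\lambda))$.

\section{From Labelings to Clusterings}

Fix a $k$-closed labeling with strong graph $H$. In this section, distances, adjacency, and cohesion refer to $H$. A pair of nodes is \emph{near} if its distance is at most $k$, and \emph{far} otherwise. We may assume that no far pair is missing, since removing such a label lowers the cost.

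Suppose that no component of $H$ contains a far pair. Then the labeling induced by the components uses only labels that are already present. This clustering costs no more than the given labeling, and if that labeling is optimal the two coincide. It therefore suffices to show that \emph{a labeling can be improved whenever a component of $H$ contains a far pair}.

We will partition such a component into cohesive parts and consider the largest number $\beta$ of outgoing strong edges per node of a part. If no improvement is possible, we obtain lower and upper bounds on $\beta$ that contradict each other.

\subsection{Round sets and local moves}\label{sec:moves}

Let $0<\mu<\lambda$, and put
\[
D=\frac{\pi}{\sqrt\mu},\qquad \varepsilon=1-\frac\mu\lambda,\qquad t=\frac{\lambda}{1-\lambda}.
\]
Call a nonempty set $K$ \emph{round} if~\eqref{eq:cohesive} holds for every ball $A$ of the graph $H[K]$. Every $\mu$-cohesive set is round, and roundness can be tested in polynomial time. The next lemma is a ball-growing argument in the tradition of~\cite{LR}, with a substitution that gives the exact leading constant.

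\begin{lemma}\label{lem:round}
If $K$ is round, then $H[K]$ is connected and has diameter less than $D$. Moreover, for every $v\in K$ and $0<\alpha\le1$, at least $\sin^2(\pi\alpha/2)\,|K|$ nodes of $K$ are within distance $\lceil\alpha D\rceil$ of $v$.
\end{lemma}

\begin{proof}
A component of $H[K]$ is a ball, so~\eqref{eq:cohesive} implies connectivity. Let $h$ be the eccentricity of $v$ in $H[K]$. Let $a_i$ be the size of the ball of radius $i$ around $v$ in $H[K]$, with $a_{-1}=0$. The edges leaving this ball join two consecutive layers, so
\[
(a_i-a_{i-1})(a_{i+1}-a_i)\ge\mu\, a_i(|K|-a_i)\qquad(0\le i<h).
\]
Write $a_i=|K|(1-\cos\theta_i)/2$ with $\theta_i\in[0,\pi]$. The inequality becomes
\[
(\cos\theta_{i-1}-\cos\theta_i)(\cos\theta_i-\cos\theta_{i+1})\ge\mu\sin^2\theta_i .
\]
With $\sigma=(\theta_{i+1}+\theta_{i-1})/2$ and $\delta=(\theta_{i+1}-\theta_{i-1})/2$, its left side equals
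\[
\sin^2\delta\,\sin^2\theta_i-(\cos\delta\cos\theta_i-\cos\sigma)^2 .
\]
Since $0<\theta_i<\pi$, we get $\delta\ge\sin\delta\ge\sqrt\mu$. That is, $\theta_{i+1}\ge\theta_{i-1}+2\sqrt\mu$. Starting from $\theta_{-1}=0$ and $\theta_0>0$, induction gives $\theta_i>i\sqrt\mu$ for $0\le i\le h$. As $\theta_h=\pi$, we have $h<D$.

For $i=\lceil\alpha D\rceil$, either $i>h$ and the ball is all of $K$, or $\theta_i>\pi\alpha$ and $a_i=|K|\sin^2(\theta_i/2)\ge|K|\sin^2(\pi\alpha/2)$.
\end{proof}

The proof applies to any graph and any $\mu>0$. In particular, optimal LambdaCC clusters have diameter less than $\pi/\sqrt\lambda$, which Theorem~\ref{thm:chain} matches up to an additive constant.

\paragraph{Two moves.}
Every near pair is strong, missing, or weak. For disjoint sets $A$ and $B$, let $S(A,B)$, $M(A,B)$, and $W(A,B)$ count the near pairs of these three kinds between $A$ and $B$. Put
\[
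N=S+M+W,\qquad w=S-tM,\qquad\text{so that}\qquad(1-\lambda)w=S-\lambda(N-W).
\]
For a single set $A$, let $W(A)$ count the near weak pairs inside $A$, and let $F(A)$ count the far pairs inside $A$.
\begin{itemize}
\item $\textsc{Detach}(A)$ makes all strong edges leaving $A$ weak and removes all missing labels between $A$ and $\bar A$. It changes the cost by $(1-\lambda)\,w(A,\bar A)$.
\item $\textsc{Isolate}(A)$ detaches $A$, and then makes all edges inside $A$ strong and all non-edges inside $A$ missing. It changes the cost by at most $(1-\lambda)\big(w(A,\bar A)-W(A)+tF(A)\big)$.
\end{itemize}
After either move, no strong path joins $A$ to $\bar A$, and the labeling is still $k$-closed. If $\textsc{Detach}(A)$ does not lower the cost, then
\begin{equation}\label{eq:detach}
w(A,\bar A)\ge0,\qquad\text{equivalently}\qquad N(A,\bar A)-W(A,\bar A)\le S(A,\bar A)/\lambda .
\end{equation}
If $\textsc{Isolate}(A)$ does not lower the cost, then
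\begin{equation}\label{eq:isolate}
W(A)\le w(A,\bar A)+tF(A).
\end{equation}

\paragraph{Admissible partitions.}
Let $k\ge D$, and let $X$ be a component of $H$ that contains a far pair. A partition of $X$ is \emph{admissible} if its parts are round and any two distinct parts satisfy
\begin{equation}\label{eq:admissible}
S(K,K')\le\mu N(K,K').
\end{equation}
By Lemma~\ref{lem:round}, no part contains a far pair, so there are at least two parts. Two parts are \emph{adjacent} if $S(K,K')>0$. Non-adjacent parts have $w(K,K')\le0$, and by~\eqref{eq:admissible} all distinct parts satisfy
\begin{equation}\label{eq:pair}
w(K,K')\le t\,\big(W(K,K')-\varepsilon N(K,K')\big).
\end{equation}
Define
\[
p=\max_K|K|,\qquad \beta=\max_K\frac{S(K,\bar K)}{|K|},
\]
and let $K^*$ be a part attaining $\beta$. Since $S(K^*,K')\le\mu|K^*||K'|$,
\begin{equation}\label{eq:mass}
\text{the parts adjacent to $K^*$ have total size at least $\beta/\mu$.}
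\end{equation}

Let $U$ be a union of parts, and let $U_0\subseteq U$ contain no far pair. If~\eqref{eq:detach} holds for every part and~\eqref{eq:isolate} holds for $U$, then
\begin{equation}\label{eq:count}
W(U)\le\beta|U|+tF(U)\qquad\text{and}\qquad|U_0|^2\le(p+\beta/\lambda)|U|+2W(U).
\end{equation}
The first bound follows from $w(U,\bar U)\le\beta|U|$. For the second, count the elements of $U_0\times U_0$. At most $p|U|$ have both entries in one part, and at most $2W(U)$ are weak. The others are strong or missing pairs between different parts. By~\eqref{eq:detach}, there are at most $\beta|U|/\lambda$ of these.

\paragraph{Growing the largest part.}
Let $K$ be a part of size $p$. Call a part $K'$ \emph{attractive} if it is adjacent to $K$ and $w(K,K')\ge0$. Collect attractive parts one at a time until their total size is at least $p$ or none remain. Let $Y$ be their union, and call $C=K\cup Y$ the \emph{grown set}.

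\begin{lemma}\label{lem:large}
Suppose that any two adjacent parts $J,J'$ satisfy $N(J,J')\ge\rho|J||J'|$. If~\eqref{eq:detach} holds for $K$ and~\eqref{eq:isolate} holds for $C$, then
\[
\rho\varepsilon p\le2\beta+2tp .
\]
If in addition $C$ contains no far pair, then $\rho\varepsilon p\le2\beta$.
\end{lemma}

\begin{proof}
Since $X$ is connected, some part is adjacent to $K$. If none were attractive, we would have $w(K,\bar K)<0$. Thus $0<|Y|<2p$. By~\eqref{eq:pair},
\[
W(C)\ge W(K,Y)\ge\varepsilon N(K,Y)\ge\rho\varepsilon p|Y| .
\]
If $Y$ contains all attractive parts, then $w(K,\bar C)\le0$. Otherwise $|Y|\ge p$, and $w(K,\bar C)\le\beta p\le\beta|Y|$. Also $w(Y,\bar C)\le\beta|Y|$, so in both cases $w(C,\bar C)\le2\beta|Y|$. Finally, $F(C)\le p|Y|+|Y|^2/2\le2p|Y|$. Substitute these bounds into~\eqref{eq:isolate} and divide by $|Y|$.
\end{proof}

\subsection{The DetachIsolate algorithm}

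When $k$ is about $3D$, a part and all its neighbors together contain no far pair. Admissible partitions are then easy to find, and $\beta$ is easy to bound. This leads to Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{\textsc{DetachIsolate}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} graph $G$, parameter $\lambda$, and a $k$-closed labeling with $k\ge3\pi/\sqrt\lambda+21$
\STATE \textbf{Output:} a clustering that costs at most as much as the labeling
\STATE $\mu\leftarrow(1/\sqrt\lambda+2)^{-2}$
\WHILE{a component $X$ of the strong graph contains a far pair}
\STATE Remove the missing labels of all far pairs
\STATE Partition $X$ into singletons
\STATE As long as possible, merge two parts with $S(K,K')>\mu|K||K'|$, or split a part along a ball that violates~\eqref{eq:cohesive}\label{line:search}
\STATE Let $U$ be the union of $K^*$ and its adjacent parts, and let $C$ be the grown set
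\STATE Apply the best move among $\textsc{Isolate}(U)$, $\textsc{Isolate}(C)$, and $\textsc{Detach}(K)$ for all parts $K$\label{line:move}
\ENDWHILE
\STATE Return the components of the strong graph
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $\lambda\in(0,1)$ and $k\ge3\pi/\sqrt\lambda+21$. Algorithm~\ref{alg} runs in polynomial time and returns a clustering that costs at most as much as the given labeling. Every optimal $k$-closed labeling is induced by a clustering.
\end{theorem}

\begin{proof}
Put $y=1/\sqrt\lambda+2>3$. Then $\mu=1/y^2$, $\varepsilon=(4y-4)/y^2$, and $k\ge3\pi y+2=3D+2$.

Each operation in line~\ref{line:search} strictly decreases the sum of $S(K,K')-\mu|K||K'|$ over all pairs of parts. This sum has the form $a-\mu b$ with integers $0\le a,b\le|V|^2$, so the search stops after $O(|V|^4)$ operations. The resulting parts are round. By Lemma~\ref{lem:round}, the union of a part with its adjacent parts contains no far pair. In particular, adjacent parts have $N(K,K')=|K||K'|$, and the partition is admissible.

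Suppose that no move in line~\ref{line:move} lowers the cost. Lemma~\ref{lem:large} with $\rho=1$ gives $\varepsilon p\le2\beta$. On the other hand,~\eqref{eq:mass} and~\eqref{eq:count} with $U_0=U$ give
\[
\beta/\mu\le|U|\le p+\beta/\lambda+2\beta ,
\]
that is, $(\varepsilon-2\mu)\beta\le\mu p$. Since $\varepsilon>2\mu$, the two bounds imply $\varepsilon(\varepsilon-2\mu)\le2\mu$. This says that $(4y-4)(4y-6)\le2y^2$, which is false because both factors exceed $2y$.

Hence every iteration strictly lowers the cost. The cost takes $O(|V|^4)$ possible values, so there are polynomially many iterations, and there are none if the input is optimal. At the end, no component contains a far pair. Both claims now follow from the observation at the start of this section.
\end{proof}

\subsection{The sharp threshold}

For $k$ close to $D$, two adjacent parts may span a distance of almost $2k$. Both the partition and the upper bound on $\beta$ then need new arguments. We obtain the partition by an induction that deletes an arbitrary node.

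\begin{lemma}\label{lem:partition}
If $k\ge D+1$, then $X$ has an admissible partition.
\end{lemma}

\begin{proof}
Let $g=S-\mu N$, with distances always measured in the whole graph $H$. Call a nonempty set $K$ \emph{firm} if $g(A,K\setminus A)>0$ for every nonempty proper subset $A$.

Every node set has a partition into firm sets with $g(K,K')\le0$ for all distinct parts. Indeed, choose a partition that minimizes the sum of $g$ over all pairs of parts and, subject to this, has the most parts. A pair with $g>0$ could be merged, and a part that is not firm could be split.

It remains to show that every firm set $K$ is $\mu$-cohesive. We use induction on $|K|$, the case $|K|=1$ being trivial. Take any $z\in K$, and partition $K\setminus\{z\}$ as above. By induction and Lemma~\ref{lem:round}, each part $J$ has diameter less than $D$. Since $K$ is firm,
\[
0<g(J,K\setminus J)\le g(J,\{z\}),
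\]
so $z$ has a neighbor in $J$. Thus every node of $K$ is within distance $D+1\le k$ of $z$. As $z$ was arbitrary, all pairs in $K$ are near. Hence $N(A,K\setminus A)=|A||K\setminus A|$ for all $A\subseteq K$, and firmness implies~\eqref{eq:cohesive}.
\end{proof}

Next we bound $\beta$. If $\beta$ is large, many parts pass close to a single node. Few of them can stay close to it, since that would create a set with many weak pairs. If instead they extend outward, they force many disjoint cuts to be large, and there are not enough strong edges for this.

\begin{lemma}\label{lem:small}
There are absolute constants $\lambda_0>0$ and $c_1\ge1$ with the following property. Suppose that $\lambda\le\lambda_0$, $\sqrt\lambda\le\varepsilon\le1/2$, and $k\ge D+14$, and that~\eqref{eq:detach} and~\eqref{eq:isolate} hold for all sets. Then every admissible partition satisfies $\beta\le c_1\sqrt\lambda\,p$.
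\end{lemma}

\begin{proof}
Put $L=\beta/\lambda$. We may assume $p\le\sqrt\lambda\,L$, since otherwise $\beta<\sqrt\lambda\,p$. Let $r=\lceil D/10\rceil$ and $\gamma=1/100$. Then $10r+4\le k$. Lemma~\ref{lem:round} with $\alpha=1/10$ shows that
\begin{equation}\label{eq:fraction}
\text{each node of a part $K$ has at least $\gamma|K|$ nodes of $K$ within distance $r$.}
\end{equation}
We take $\lambda_0$ small enough for the estimates below. None of their constants depends on $\varepsilon$.

\smallskip\noindent\textbf{Step 1: choosing a center.}
By~\eqref{eq:fraction}, each part adjacent to $K^*$ is within distance $r+1$ of at least $\gamma|K^*|$ nodes of $K^*$. By~\eqref{eq:mass}, these parts have total size at least $L$. Averaging over $K^*$ gives a node $v$ such that the parts within distance $r+1$ of $v$ have total size at least $\gamma L$. Let $B_i$ be the ball of radius $i$ around $v$ in $H$.

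Let $Z$ be the union of the parts that meet $B_{4r+2}$. The set $Z\cap B_{5r+2}$ contains no far pair, and by~\eqref{eq:fraction} it has at least $\gamma|Z|$ nodes. So~\eqref{eq:count} and $F(Z)\le|Z|^2/2$ give
\[
\gamma^2|Z|^2\le(p+L+2\lambda L)|Z|+t|Z|^2 .
\]
For $t\le\gamma^2/2$, this inequality and the first bound in~\eqref{eq:count} yield
\begin{equation}\label{eq:Z}
|Z|=O(L),\qquad W(Z)=O(\lambda L^2).
\end{equation}

\smallskip\noindent\textbf{Step 2: few parts stay close.}
Let $Z_0$ be the union of the parts contained in $B_{4r+1}$. It contains no far pair. For a part $K\subseteq Z_0$, all adjacent parts lie in $Z$, so $w(K,Z\setminus K)\ge w(K,\bar K)\ge0$. By~\eqref{eq:pair},
\[
W(K,Z\setminus K)\ge\varepsilon N(K,Z\setminus K)\ge\varepsilon|K|(|Z_0|-p).
\]
Summing over these parts gives $\varepsilon|Z_0|(|Z_0|-p)\le2W(Z)=O(\lambda L^2)$. Since $\varepsilon\ge\sqrt\lambda$ and $p\le\sqrt\lambda\,L$, we obtain $|Z_0|=O(\lambda^{1/4}L)$. For small $\lambda_0$, this is at most $\gamma L/2$.

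\smallskip\noindent\textbf{Step 3: the other parts force large cuts.}
The parts that meet $B_{r+1}$ but are not contained in $B_{4r+1}$ therefore have total size at least $\gamma L/2$. Each is connected, so it contains a node at distance exactly $4r+1$ from $v$. By~\eqref{eq:fraction}, each has at least a $\gamma$ fraction of its nodes in each of the sets
\[
A=Z\cap B_{2r+1}\qquad\text{and}\qquad A'=Z\cap(B_{5r+1}\setminus B_{3r}).
\]
Thus $|A|,|A'|\ge\gamma^2L/2$, and all pairs between $A$ and $A'$ are near. For $2r+1\le i\le3r$, the ball $B_i$ separates $A$ from $A'$. For small $\lambda_0$, inequalities~\eqref{eq:detach} and~\eqref{eq:Z} give
\[
S(B_i,\bar B_i)\ge\lambda\big(|A||A'|-W(Z)\big)=\Omega(\lambda L^2).
\]
These $r$ cuts are edge-disjoint, and their edges lie inside $B_{3r+1}\subseteq Z$. Since $r\ge\pi/(10\sqrt\lambda)$, the set $Z$ spans $\Omega(\sqrt\lambda\,L^2)$ strong edges.

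However, $Z$ spans at most $p|Z|/2$ strong edges within parts and, by~\eqref{eq:admissible}, at most $\mu|Z|^2/2$ between parts. Hence $\sqrt\lambda\,L^2=O(pL+\lambda L^2)$. For small $\lambda_0$, the last term can be absorbed into the left side. This gives $\sqrt\lambda\,L=O(p)$, that is, $\beta=O(\sqrt\lambda\,p)$.
\end{proof}

\begin{theorem}\label{thm:sharp}
There is an absolute constant $c$ such that, for every graph $G$, every $\lambda\in(0,1)$, and every $k\ge\pi/\sqrt\lambda+c$, each optimal $k$-closed labeling is induced by a clustering. In particular, $\STC^k_\lambda(G)=\CC_\lambda(G)$.
\end{theorem}

\begin{proof}
With $\lambda_0$ and $c_1$ from Lemma~\ref{lem:small}, put
\[
c_2=8c_1+17,\qquad\lambda_1=\min\{\lambda_0,(2c_2)^{-2}\},\qquad c=\max\{\pi c_2+14,\ 2\pi/\sqrt{\lambda_1}+21\}.
\]
If $\lambda>\lambda_1$, then $k\ge3\pi/\sqrt\lambda+21$ and Theorem~\ref{thm:alg} applies. Otherwise, let $\varepsilon=c_2\sqrt\lambda\le1/2$ and $\mu=(1-\varepsilon)\lambda$. Then
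\[
D=\frac{\pi}{\sqrt{(1-\varepsilon)\lambda}}\le\frac{\pi(1+\varepsilon)}{\sqrt\lambda}=\frac\pi{\sqrt\lambda}+\pi c_2\le k-14 .
\]

Consider an optimal labeling. It satisfies~\eqref{eq:detach} and~\eqref{eq:isolate} for all sets. Suppose that a component of its strong graph contains a far pair, and take an admissible partition of this component from Lemma~\ref{lem:partition}.

Let a strong edge join two parts. By Lemma~\ref{lem:round}, at least half of each part is within distance $\lceil D/2\rceil$ of its endpoint of the edge. Since $2\lceil D/2\rceil+1\le k$, at least a quarter of the pairs between the two parts are near. Lemma~\ref{lem:large} with $\rho=1/4$, Lemma~\ref{lem:small}, and $t\le2\sqrt\lambda$ now give
\[
\frac{c_2}{4}\sqrt\lambda\,p\le2\beta+2tp\le(2c_1+4)\sqrt\lambda\,p .
\]
This contradicts the choice of $c_2$. So no component contains a far pair, and the labeling is induced by the components.
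\end{proof}

\subsection{The loss below the threshold}

Exactness at one resolution gives an approximation at every smaller resolution. The resulting bound matches Theorem~\ref{thm:gap}.

\begin{corollary}\label{cor:ratio}
Uniformly over $\lambda\in(0,1)$ and $k\ge2$,
\[
\sup_G\frac{\CC_\lambda(G)}{\STC^k_\lambda(G)}=\Theta\Big(1+\frac1{\lambda k^2}\Big),
\]
where $G$ ranges over graphs that are not disjoint unions of cliques.
\end{corollary}

\begin{proof}
The ratio is always at least $1$. This proves the lower bound for $\lambda\ge1/2$, and together with Theorem~\ref{thm:gap} it proves it for $\lambda<1/2$.

For $k<40$, the upper bound follows from Theorem~\ref{thm:BV}. For $k\ge40$, let $\lambda'=9\pi^2/(k-21)^2<1/4$. If $\lambda\ge\lambda'$, the ratio is $1$ by Theorem~\ref{thm:alg}. Otherwise $t'=\lambda'/(1-\lambda')>t$. After division by $1-\lambda$, the cost of a labeling is $|E_{\rm weak}|+t|E_{\rm miss}|$. Applying Theorem~\ref{thm:alg} at $\lambda'$ therefore gives
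\[
\frac{\CC_\lambda(G)}{1-\lambda}\le\frac{\CC_{\lambda'}(G)}{1-\lambda'}=\frac{\STC^k_{\lambda'}(G)}{1-\lambda'}\le\frac{t'}{t}\cdot\frac{\STC^k_\lambda(G)}{1-\lambda}.
\]
Finally, $t'/t\le12\pi^2/(\lambda(k-21)^2)=O(1/(\lambda k^2))$.
\end{proof}

\subsection{Cluster deletion at depth three}

For a fixed graph and $\lambda$ close enough to $1$, optimal labelings have no missing pairs. LambdaCC then becomes cluster deletion, which asks for a partition into cliques that cuts the fewest edges. In this case we can find the threshold exactly.

Depth two is known to be insufficient~\cite{GK}. For example, in the square of the $7$-cycle, the seven cycle edges can all be strong, while a partition into cliques keeps at most six edges. For depth three we use a greedy rule. It resembles the maximum-degree pivoting of Balmaseda et al.~\cite{BXCV}, but pivots on an edge.

\begin{theorem}\label{thm:cd}
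Given a $3$-closed labeling with no missing pairs, one can find in polynomial time a partition of $G$ into cliques that cuts at most $|E_{\rm weak}|$ edges.
\end{theorem}

\begin{proof}
Let $\Gamma[x]$ and $d_x$ be the closed neighborhood and the degree of $x$ in $H$. Choose a strong edge $uv$, with $d_u\ge d_v$, that maximizes
\[
\psi(uv)=|\Gamma[u]\cup\Gamma[v]|+d_u+d_v ,
\]
and let $Q=\Gamma[u]\cup\Gamma[v]$. Any two nodes of $Q$ are within distance three in $H$, so $Q$ is a clique of $G$.

For $x\in Q$, let $o_x$ be the number of strong edges from $x$ to $\bar Q$. The number of weak edges from $x$ to $Q$ is $b_x=|Q|-1-d_x+o_x$. If $x$ is a strong neighbor of $u$, then
\[
(d_u+1+o_x)+d_u+d_x\le\psi(ux)\le\psi(uv)=|Q|+d_u+d_v ,
\]
so $b_x-2o_x\ge d_u-d_v$. There are $d_u$ such nodes. The other nodes of $Q$ are strong neighbors of $v$. There are at most $d_v$ of them, and by symmetry each satisfies $b_x-2o_x\ge d_v-d_u$. Therefore
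\[
\sum_{x\in Q}(b_x-2o_x)\ge(d_u-d_v)^2\ge0 .
\]
Thus $Q$ contains at least as many weak edges as there are strong edges leaving it. Equivalently, $\binom{|Q|}2$ is at least the number of strong edges meeting $Q$.

Make $Q$ a cluster, delete it, and repeat. The remaining labeling is still $3$-closed. When no strong edge is left, make the remaining nodes singletons. The clusters contain at least $|E|-|E_{\rm weak}|$ edges in total.
\end{proof}

\section{Conclusion}

Closing strong paths of length $\pi/\sqrt\lambda+O(1)$ turns LambdaSTC into an exact formulation of LambdaCC, and this length is optimal up to the additive constant. At a smaller depth $k$, the worst-case loss has order $1+1/(\lambda k^2)$. We have not tried to optimize the additive constant. Our lossless polynomial-time rounding needs about three times the threshold depth, and we do not know whether it is possible at the threshold itself. The obstacle is to find the partition of Lemma~\ref{lem:partition} efficiently. It would also be interesting to know whether the LP relaxation of~\eqref{eq:ilp} equals the canonical LP at some depth that depends only on $\lambda$.

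\end{document}
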